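# The Number of Comparisons Needed to Minimize an Unknown Law-Invariant Risk Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference robust risk minimization selects a financial position using only the comparisons that a client has made. We ask how many comparisons are needed before this position is within $\varepsilon$ of the best one for the client's true risk measure. We assume that there are $M$ equally likely outcomes and that the decision problem is known and convex, with payoffs in $[-1,1]$. We also assume that the client answers exactly, according to an unknown law-invariant convex risk measure. For randomized adaptive interviews, we prove that the worst-case number of comparisons is

$$\min\{M^2,\;M^{3/4}\varepsilon^{-1/2},\;\varepsilon^{-6/7}\}$$

up to powers of $\log(M/\varepsilon)$. The upper bound holds for any number of assets, and the answers collected certify the risk of the proposed position. The lower bound already holds for coherent risk measures and affine payoffs. Without law invariance, $\Omega(M)$ comparisons can be necessary even for $\varepsilon=1/2$. The bounds count questions only: our interview does not run in polynomial time.

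## 1 Introduction

The axioms of convex risk measures (Föllmer and Schied 2002), even with law invariance added (Kusuoka 2001), leave a financial adviser with a very large family of models for a client. Delage and Li (2015) showed that the adviser need not choose among them. The adviser can collect comparisons between payoffs and then minimize the largest risk that is consistent with the answers. This preference robust problem is a tractable convex program.

The client's effort is much less well understood. In the experiments of Delage and Li, about ten certainty equivalents gave good portfolios when law invariance was imposed, while an impractical number seemed necessary otherwise. Wu et al. (2020) report a similar effect for quasiconcave choice functions. Delage and Li left the design of the questions open.

Adaptive schemes have been studied for expected utility (Armbruster and Delage 2015), spectral risk measures (Cheng et al. 2023), finite families of distortion riskmetrics (Liu et al. 2026), and shortfall measures based on prospect theory (S. Zhang et al. 2026). These preferences are described by a few functions of one variable. A general law-invariant convex risk measure has no such description.

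One can instead treat the client as a black box. Convex minimization in dimension $d$ takes about $d^2$ function values (Protasov 1996, Lee et al. 2018), and this is now known to be nearly optimal at high accuracy (Kerger 2026, H. Zhang et al. 2026). Richtárik and Mahran (2026) give nearly optimal bounds for comparisons of smooth convex functions. All of these bounds grow at least linearly with the dimension, which for us is the number of assets or of outcomes. This leads to the following question:

> "If a client commits only to convexity, monotonicity, translation invariance and law invariance, how many comparisons does it take to find a nearly optimal position?"

In this work, we answer the question up to logarithmic factors, for bounded convex decision problems on equally likely outcomes and a client who answers exactly. The black-box rate $M^2$ is correct only up to $M=\varepsilon^{-2/5}$. Growth then slows to $M^{3/4}\varepsilon^{-1/2}$, and it stops at $M=\varepsilon^{-10/21}$. Beyond that point, about $\varepsilon^{-6/7}$ questions are necessary and sufficient. To the best of our knowledge, these are the first matching bounds for this class of preferences.

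In what follows, section 2 defines the interview and states the main theorem. Section 3 constructs a nearly optimal interview, and section 4 proves the lower bounds. We conclude in section 5. The longer proofs for section 3 are in the appendices.

**Remark 1.1.** Our purpose is to identify how much information the client must provide. The interview uses very precise comparisons and an exponentially long list of candidate matrices, and its logarithmic overhead is large. It is not intended for practical use as it stands.

## 2 Preference Elicitation for Risk Minimization

We identify a random payoff with a vector $Z\in\mathbb R^M$. A convex risk measure is a convex, nonincreasing function $\rho:\mathbb R^M\to\mathbb R$ with $\rho(0)=0$ and $\rho(Z+t)=\rho(Z)-t$ for every certain amount $t$. It is coherent if it is also positively homogeneous.

**Assumption 2.1.** *The $M$ outcomes are equally likely. The set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex. The payoff $Z:\mathcal X\to[-1,1]^M$ has continuous concave coordinates. Both $\mathcal X$ and $Z$ are known to the adviser.*

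Law invariance now means invariance under permutations of the outcomes. We write $\mathcal R_{Law}$ for the set of law-invariant convex risk measures. For the client's measure $\rho$, let $\mathrm{OPT}:=\min_{x\in\mathcal X}\rho(Z(x))$. A decision $x$ is *$\varepsilon$-optimal* if $\rho(Z(x))\le\mathrm{OPT}+\varepsilon$.

A *question* is a pair of payoffs $(W,Y)$, and the client says whether $\rho(W)\le\rho(Y)$. We record $(W,Y)$ in a set $\mathcal E$ if so, and $(Y,W)$ otherwise. An *interview* chooses its questions adaptively, possibly at random, and then returns a decision. The preference robust problem of Delage and Li is

$$\min_{x\in\mathcal X}\varrho_{\mathcal E}(Z(x)),\qquad \varrho_{\mathcal E}(Z):=\sup\{\rho'(Z)\mid \rho'\in\mathcal R_{Law},\ \rho'(W)\le\rho'(Y)\ \ \forall (W,Y)\in\mathcal E\}.\tag{1}$$

**Theorem 2.2.** *Let $M\ge2$, $0<\varepsilon\le1/2$ and*

$$K:=\min\{M^2,\;M^{3/4}\varepsilon^{-1/2},\;\varepsilon^{-6/7}\}.$$

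*There is an absolute constant $C$ for which the following hold.*

*(i) For every problem satisfying Assumption 2.1, there is an interview with at most $CK\ln^{24}(M/\varepsilon)$ questions such that, for every $\rho\in\mathcal R_{Law}$, with probability at least $0.99$,*

$$\min_{x\in\mathcal X}\varrho_{\mathcal E}(Z(x))\le\mathrm{OPT}+\varepsilon.$$

*Each question compares a payoff in $[-3,1]^M$ with a certain amount.*

*(ii) There is a problem satisfying Assumption 2.1, with $\mathcal X$ a polytope and $Z$ affine, that has the following property. Any interview that returns an $\varepsilon$-optimal decision with probability at least $0.99$, for every coherent $\rho\in\mathcal R_{Law}$, needs at least $K/(C\ln^3(2K))-1$ questions in the worst case. This holds whatever payoffs it compares.*

Since $\rho\le\varrho_{\mathcal E}$, part (i) makes every solution of (1) $\varepsilon$-optimal. Part (ii) applies to any rule for choosing the final decision. Insisting on the robust decision and its risk certificate therefore costs only logarithmic factors.

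Both proofs use the two scales

$$m_0:=\min\{M,\varepsilon^{-10/21}\},\qquad k_0:=\min\{m_0,(m_0\varepsilon^2)^{-1/4}\}.$$

Direct substitution gives $1\le k_0\le m_0$, $k_0m_0=K$, and

$$k_0^4m_0\varepsilon^2\le1,\qquad m_0^5\varepsilon^2\le k_0.\tag{2}$$

The first inequality is an equality unless $k_0=M$. The second is an equality unless $m_0=M$.

## 3 Designing the Interview

We aim for an error of $4\varepsilon$, which suffices after rescaling $\varepsilon$. Let $\Lambda:=\lceil C_0\ln(M/\varepsilon)\rceil$, where $C_0$ is a large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$.

A quantity is *polynomial* if it is at most $(M\Lambda/\varepsilon)^{O(1)}$. An event is *negligible* if its probability is $e^{-\Omega(\Lambda)}$. For large $C_0$, a union of polynomially many negligible events is negligible.

### 3.1 Reduction to CVaR profiles

The *profile* $c(Z)\in\mathbb R^M$ lists the conditional values at risk of $Z$: the entry $c_i(Z)$ is the average of the $i$ largest entries of $-Z$. Increasing symmetric convex functions preserve weak majorization (Marshall et al. 2011, chapter 3). In our notation,

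$$c(Z)\le c(Z')\quad\Longrightarrow\quad\rho'(Z)\le\rho'(Z')\quad\forall\rho'\in\mathcal R_{Law}.\tag{3}$$

Chakrabarty and Swamy (2019) use the same principle to optimize symmetric norms.

We first turn an arbitrary $c\in\mathbb R^M$ into a payoff that can be shown to the client. Consider the sequences $s_0=0,s_1,\dots,s_M$ that satisfy $s_i\ge ic_i$ and whose increments are nonincreasing and at least $-1$. Their pointwise infimum $s$ is again such a sequence. Let $Z^c_i:=s_{i-1}-s_i$.

Among payoffs bounded above by $1$, the payoff $Z^c$ has the smallest profile that dominates $c$. If $c\le3$, then $Z^c\in[-3,1]^M$. Define

$$\psi(c):=\rho(Z^c),\qquad h(c):=\min_{x\in\mathcal X}\max_i\,\big(c_i(Z(x))-c_i\big)_+ .$$

The function $h$ is known to the adviser. Let $c^*$ be the profile of an optimal payoff.

**Lemma 3.1.** *The functions $\psi$ and $h$ are convex and $1$-Lipschitz for $\|\cdot\|_\infty$. The first is nondecreasing, the second is nonincreasing, and $\psi(c^*)+h(c^*)=\mathrm{OPT}$. For every $c$ there is an $x\in\mathcal X$ such that*

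$$\rho'(Z(x))\le\rho'(Z^c)+h(c)\qquad\forall\rho'\in\mathcal R_{Law}.$$

*Proof.* By (3), $\psi(c)$ is the minimum of $\rho(Z)$ subject to $Z_1\le\dots\le Z_M\le1$ and $c(Z)\ge c$. The profile is linear on sorted payoffs, so $\psi$ is convex and nondecreasing. Replacing $Z$ by $Z-t$ gives $\psi(c+t)\le\psi(c)+t$ for $t\ge0$, and the Lipschitz bound follows.

The claims about $h$ follow from its definition and the convexity of $x\mapsto c_i(Z(x))$. Also $\psi(c^*)=\mathrm{OPT}$ and $h(c^*)=0$. Finally, the minimizer $x$ in $h(c)$ satisfies $c(Z(x))\le c(Z^c-h(c))$, so (3) gives the last claim. □

We next expand profiles in a Faber–Schauder basis.

**Lemma 3.2.** *There are vectors $\varphi_I\in\mathbb R^M_+$ and scales $\ell_I\in[1,M]$ such that $\sum_I\varphi_I\le\Lambda/3$ entrywise and $\#\{I:\ell_I\le\ell\}\le\Lambda\ell$ for all $\ell\ge1$. If $\Phi$ is the matrix with columns $\varphi_I/\ell_I$, then the profile of every payoff in $[-1,1]^M$ equals $\Phi u$ for some $u$ with $\|u\|_1\le\Lambda$.*

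*Proof.* Let $2^L$ be the least power of two that is at least $M$. Extend $s_i:=ic_i$ up to $2^L$ with increments $-1$. The sequence $s$ is concave, with increments in $[-1,1]$.

For $b=0,\dots,L$, let $\tau_b$ be the piecewise linear function that is $1$ at $2^b$ and $0$ at the other powers of two. Take $\varphi_b(i):=2^b\tau_b(i)/i$, with scale $1$ and coefficient $s_{2^b}/2^b\in[-1,1]$. These vectors sum to $1$.

For each dyadic interval $I\subseteq[2^b,2^{b+1}]$ with $b<L$ and length $|I|\ge2$, let $\tau_I$ be the tent of height $1$ on $I$. Take $\varphi_I(i):=2^b\tau_I(i)/i\le1$, with scale $2^b/|I|$ and coefficient $d_I/|I|$. Here $d_I$ is the value of $s$ at the midpoint of $I$ minus its average at the endpoints.

Successive midpoint interpolation gives $c=\Phi u$. The coefficient $d_I/|I|$ is nonnegative and is at most a quarter of the decrease of the increments within $I$. Intervals of a given length do not overlap, so their coefficients sum to at most $1/2$ and their vectors sum to at most $1$. There are at most $L$ lengths, and $O(L\ell)$ indices of scale at most $\ell$. □

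Fix $u^*$ with $\Phi u^*=c^*$ and $\|u^*\|_1\le\Lambda$. The next lemma, proved in appendix A, gives access to approximate subgradients of $(\psi+h)\circ\Phi$.

**Lemma 3.3.** *At any $u$ of polynomial size, the adviser can make a randomized* probe *using $O(\Lambda)$ questions. The probe determines hidden vectors $g^+,g^-\ge0$ and $g:=g^+-g^-$ with the following properties.*

*(a) $\sum_I\ell_I(g_I^++g_I^-)\le\Lambda$.*

*(b) If $g^\top(u-u^*)<\varepsilon$, then the answers recorded make the optimal value of (1) at most $\mathrm{OPT}+4\varepsilon$.*

*(c) Outside a negligible event, each of the following* measurements *can be made at any later time with $O(\Lambda)$ questions: the exact value of a coordinate $g_I$; or the value of $v^\top g$ or $v^\top(g^++g^-)$ to within $e^{-\Lambda}$, for any $v$ with $\|v\|_\infty\le e^{2\Lambda}$.*

*All questions compare a payoff in $[-3,1]^M$ with a certain amount.*

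### 3.2 The elicitation procedure

Reading a whole subgradient at every probe would be too expensive. We instead take many stochastic gradient steps, each based on a few measurements. About one probe in $k$ is measured more carefully, and the result becomes a row of a matrix that rescales later steps.

Let $k:=\lceil k_0\rceil$ and $m:=\lceil m_0\rceil$, and set

$$\Gamma:=\Lambda^4,\quad D:=\Lambda^{20}m,\quad T:=kD,\quad \eta:=\frac{\Gamma}{T\varepsilon},$$

$$\theta:=\frac{\eta k}{4},\quad w:=k\theta^2,\quad R^2:=\frac{\Lambda^3}{D\eta^2k^2},\quad\sigma:=\frac1{2\Gamma}.$$

**Rounding.** We maintain a set $S$ of *exact* coordinates, initially $\{I:\ell_I\le k\}$. A *$\kappa$-rounding* of a vector $v$ replaces each $v_I$ with $I\notin S$ by

$$\operatorname{sign}(v_I)\,\frac{\lceil\kappa\ell_I|v_I|-U_I\rceil}{\kappa\ell_I},$$

where the $U_I$ are fresh independent uniform variables on $(0,1)$. The errors are independent, centered, and at most $1/(\kappa\ell_I)$ in size.

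**State.** We maintain a point $u$, a counter $\Delta$ and weights $\omega_I$. Initially $u=0$ and $\Delta=0$, with $\omega_I=\sigma$ on $S$ and $\omega_I=m$ elsewhere.

Two matrices $G,G'$ and a vector $F$ start empty. Their rows are labeled by the rounds in which they are created. Row $t$ of $G$ and of $G'$ will be independent roundings of a multiple $\lambda_tg_t$ of the probe in round $t$. Let $E$ and $E'$ be the matrices of rounding errors, and write $G_I,G'_I,E_I,E'_I$ for columns. The adviser will know $E_I$ for every $I\in S$.

We also maintain a set $B$ of *released* rows, initially empty. Let $\Pi$ be the orthogonal projection onto

$$\{f\mid f_t=0\ \ \forall t\in B,\quad E_I^\top f=0\ \ \forall I\in S\},$$

and let

$$H:=\operatorname{diag}(\omega)+w\,G^\top\Pi G.\tag{4}$$

**Experts.** An *expert* $\pi$ is a guess of the final weights and released rows. It consists of

- weights $\omega_I^\pi=m2^{-n_I}\ge k/\Gamma$, with integers $n_I\ge0$ and $\sum_In_I\le\Gamma m$;
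- a set $B^\pi\subseteq\{1,\dots,T\}$ with $|B^\pi|\le\Gamma k$.

Each expert starts with score $1$. It is discarded permanently if, at the start of a round, $B\not\subseteq B^\pi$ or $\omega^\pi_I>\omega_I$ for some $I\notin S$.

Define $H_\pi$ by (4), using $B^\pi$ in place of $B$ and using $\omega_I^\pi$ for $I\notin S$. Surviving experts satisfy $H_\pi\preceq H$. Let $\|v\|_\pi^2:=v^\top H_\pi^{-1}v$. Let $P_\pi$ be the projection onto the vectors supported on $S$ that is orthogonal for this norm, and let $r_\pi(v):=\|P_\pi v\|_\pi$.

**Round $t=1,\dots,T$.**

1. Probe at $u_t:=u$, which determines $g_t$. Draw $\Lambda$ surviving experts independently, in proportion to their scores. For each, estimate $r_\pi(g_t)$ by the root mean square of $\Lambda$ measurements of $\xi^\top H_\pi^{-1/2}P_\pi g_t$, with independent standard Gaussian vectors $\xi$. Select the expert $\pi$ with the smallest estimate $\hat r$, and let $\lambda_t:=\min\{1,R/\hat r\}$.

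2. Obtain a $1$-rounding $q_t$ of $\lambda_tg_t$, and set it to zero on $S$. Let $\chi_t=1$ with probability $1/k$, and $\chi_t=0$ otherwise. If $\chi_t=1$, obtain two $k$-roundings $p_t,p_t'$ of $\lambda_tg_t$, which are exact on $S$. Set
$$\hat g_t:=q_t-P_\pi q_t+k\chi_tP_\pi p_t.$$

3. If $\chi_t=1$, halve the score of every surviving expert $\pi'$ with $r_{\pi'}(p_t)\ge R/4$. Then append $p_t$ to $G$, $p_t'$ to $G'$, and $0$ to $F$.

4. With the current $H$, let $d_t:=-\eta H^{-1}\hat g_t$. Add $d_t$ to $u$, and add $w\Pi Gd_t$ to $F$.

5. For each $I\notin S$ with $|u_I|>1/\omega_I$, add $1/\omega_I$ to $\Delta$ and then halve $\omega_I$. Stop if
$$\Xi:=\Delta+\|F\|^2/w>\Gamma.$$

6. Add to $B$ every row $s$ with $|F_s|\ge\theta$. *Promote* every $I\notin S$ for which $\omega_I<k/\Gamma$ or $|(G_I-G'_I)^\top F|>1$. To promote $I$, measure coordinate $I$ of every probe that produced a row, add $I$ to $S$, and set $\omega_I:=\sigma$.

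The intuition is as follows. The projection $P_\pi$ uses earlier rows to predict the coarse part of a subgradient from its fine part, so that only the prediction error has to be measured carefully. The vector $F$ records how much each row has influenced the path. Step 6 freezes the influence of a row, or of a column of rounding errors, before it becomes harmful.

Several ingredients have well-known origins. Rescaling by past gradients follows Hazan et al. (2007), and releasing rows resembles the cutting plane method of Atkinson and Vaidya (1995). The scores follow Littlestone and Warmuth (1994). Letting step sizes grow with the distance traveled is related to Ivgi et al. (2023).

**Proposition 3.4.** *With probability at least $0.995$, some round has $g_t^\top(u_t-u^*)<\varepsilon$. The expected number of questions is $O(T\Lambda^4)$.*

We defer the proof to appendix B.

*Proof of Theorem 2.2(i).* Stop the procedure once it exceeds a sufficiently large constant times $T\Lambda^4=O(K\Lambda^{24})$ questions. By Markov's inequality, this adds at most $0.005$ to the probability of failure. Now apply Lemma 3.3(b), and replace $\varepsilon$ by $\varepsilon/4$. □

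## 4 Lower Bounds on the Number of Comparisons

### 4.1 The case without law invariance

**Proposition 4.1.** *Suppose that the client may use any coherent risk measure. For some problem satisfying Assumption 2.1, finding a $1/2$-optimal decision with probability $0.99$ takes $\Omega(M)$ questions.*

*Proof.* Let $n:=\lfloor M/2\rfloor$, $\mathcal X:=[-1,1]^n$ and $Z(x):=(x_1,-x_1,\dots,x_n,-x_n)$, with a final zero if $M$ is odd. For each $a\in\{\pm1\}^n$, averaging the loss over a suitable outcome from each pair gives a coherent measure with $\rho_a(Z(x))=-a^\top x/n$.

By Hoeffding's inequality, a fixed $x$ is $1/2$-optimal for at most a fraction $e^{-n/8}$ of the vectors $a$. Once its random seed is fixed, an interview with $Q$ questions has at most $2^Q$ outputs. Hence $2^Qe^{-n/8}\ge0.99$. □

### 4.2 The case of law-invariant coherent risk measures

We use a maximum of independent random linear functions and study the posterior mean of their sum. This approach is due to H. Zhang et al. (2026), who apply it to exact function values on a Euclidean ball. Here we embed such a function in a CVaR profile. We also add fine-scale decision variables, which allow the number of pieces to exceed their dimension.

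In this section $k$ and $m$ are integers with $1\le k\le m\le M/8$, to be chosen at the end. Take nodes $0=i_0<i_1<\dots<i_{3k+2m}\le M$. The first $3k+1$ gaps equal $\lfloor M/(8k)\rfloor$, and the others equal $\lfloor M/(8m)\rfloor$.

**Lemma 4.2.** *Suppose that $|v_j|\le2^{-11}k^{-2}$ for $j\le3k$ and $|v_j|\le2^{-11}m^{-2}$ for $j>3k$. Then there is a payoff in $[-1,1]^M$, affine in $v$, whose profile at each node $i_j$ with $j\ge1$ is $-i_j/(4M)+v_j$.*

*Proof.* Let $s$ interpolate linearly the values $s_0=0$ and $s_{i_j}=-i_j^2/(4M)+i_jv_j$, and continue with the last slope after the last node.

For $v=0$, the slopes lie in $[-1/2,0]$. The slope drops by $(\gamma+\gamma')/(4M)$ at a node between gaps $\gamma$ and $\gamma'$. At both ends of a gap $\gamma$ we have $|v_j|\le\gamma^2/(8M^2)$, so $v$ changes the slope on that gap by at most $\gamma/(4M)$. Thus $s$ remains concave, with slopes in $[-1,1]$. Take $Z_i:=s_{i-1}-s_i$. □

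Group the nodes $i_1,\dots,i_{3k}$ into $k$ consecutive triples. Group the last $2m$ nodes into $m$ pairs with a common midpoint. The decision is $x=(y,y')$, subject to

$$y\in[-\alpha,\alpha]^k,\qquad y'\in[-\beta,\beta]^m,\qquad\textstyle\sum_jy_j'=0,$$

where $\alpha:=20\varepsilon\sqrt m$ and $\beta:=2\alpha\sqrt{2\ln(200m)/k}$. Let $v$ equal $(-y_l,y_l,-y_l)$ on triple $l$, and $y_j'$ on both nodes of pair $j$. Lemma 4.2 defines $Z(x)$ provided that

$$\alpha\le2^{-11}k^{-2},\qquad\beta\le2^{-11}m^{-2}.\tag{5}$$

Let $a_1,\dots,a_m$ be independent and uniform on $\{\pm1\}^k$. We define a probability vector $\mu_j$ on the nodes. It puts mass $1/4$ on each node of pair $j$. In each triple $l$, it puts mass $1/(2k)$ on the middle node if $a_{jl}=1$, and splits this mass equally between the outer nodes otherwise. The client uses

$$\rho_a(Z):=\max_j\ \mu_j^\top c(Z).$$

This is a maximum of mixtures of CVaRs, so it is coherent and law invariant. All the $\mu_j$ have the same mean, and therefore

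$$\rho_a(Z(x))=\text{constant}+\tfrac12\max_j\big(a_j^\top y/k+y_j'\big).\tag{6}$$

Write $\bar a:=\sum_ja_j$.

**Lemma 4.3.** *The answers to a deterministic interview with $Q$ questions are a function of a transcript $\mathcal T$ that satisfies*

$$\mathbb E\,\big\|\mathbb E[\bar a\mid\mathcal T]\big\|^2=O(Q\ln(2m)).$$

*Proof.* We reveal extra information so that the $a_j$ remain conditionally independent. Suppose that they are independent given the transcript so far, and let $(W,Y)$ be the next question. Order lexicographically the triples

$$V_j:=\Big(\max\{\mu_j^\top c(W),\mu_j^\top c(Y)\},\ \mathbf 1\{\mu_j^\top c(W)\le\mu_j^\top c(Y)\},\ U_j\Big),$$

where the $U_j$ are fresh uniform variables. The answer is the second entry of the largest $V_j$.

The $V_j$ are conditionally independent and have no atoms. Cut their range into $m^4$ intervals, each of mass $m^{-3}$ under the sum of their conditional laws. The probability that two of them share an interval is at most $1/(2m^2)$. If the highest occupied interval contains two or more, reveal all of $a$. Otherwise reveal that interval, the index $j$ of its occupant, and the second entry of $V_j$.

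Either outcome preserves conditional independence. In the first case $a$ is determined, and in the second we condition on a product event. The entropy of the outcome is at most

$$\ln(2m^5+1)+km/(2m^2)=O(\ln(2m)).$$

For $i\ne j$, conditional independence gives $\mathbb E\big[\mathbb E[a_i\mid\mathcal T]^\top\mathbb E[a_j\mid\mathcal T]\big]=\mathbb E[a_i^\top a_j]=0$. Pinsker's inequality and the independence of the signs then give

$$\mathbb E\big\|\mathbb E[\bar a\mid\mathcal T]\big\|^2=\sum_{j,l}\mathbb E\big[\mathbb E[a_{jl}\mid\mathcal T]^2\big]\le2\sum_{j,l}\mathrm I(a_{jl};\mathcal T)\le2\,\mathrm I(a;\mathcal T).$$

The mutual information on the right is at most the entropy of $\mathcal T$. □

*Proof of Theorem 2.2(ii).* Assume (5) for now. Consider $y:=-\alpha\operatorname{sign}(\bar a)$. The $m$ numbers $a_j^\top y/k$ have the same expectation, and each is an average of $k$ independent terms in $[-\alpha,\alpha]$. By Hoeffding's inequality, all of them are within $\beta/2$ of this expectation with probability at least $0.99$. In that event a feasible $y'$ equalizes the terms in (6), and their maximum equals $-\alpha\|\bar a\|_1/(km)$.

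Fix a seed for which the interview succeeds with probability at least $0.99$ over $a$. Let $\hat y$ be the first block of its output. The maximum in (6) is at least the average $\bar a^\top\hat y/(km)$. Thus, with probability at least $0.98$,

$$-\bar a^\top\hat y\ge\alpha\|\bar a\|_1-2\varepsilon km.$$

The left side is always at least $-\alpha\|\bar a\|_1$. The second and fourth moments of a sum of signs give $\mathbb E\|\bar a\|_1\ge k\sqrt{m/3}$ and $\mathbb E\|\bar a\|_1^2\le k^2m$. By the Cauchy–Schwarz inequality,

$$\mathbb E[-\bar a^\top\hat y]\ge\alpha k\sqrt m\,\big(3^{-1/2}-2\sqrt{0.02}-0.1\big)\ge\alpha k\sqrt m/6.$$

Since $\hat y$ is a function of $\mathcal T$ and $\|\hat y\|\le\alpha\sqrt k$, Lemma 4.3 gives $Q=\Omega(km/\ln(2m))$.

It remains to choose $k$ and $m$. Let $L:=C_1\ln(2m_0)$ with $C_1$ a large constant. The relations (2) and their equality cases imply $m_0\le k_0^{5/4}$. So if $k_0<L$, then $K$ is bounded by a constant and the claim is trivial.

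Otherwise take $k:=\lfloor k_0/L\rfloor$ and $m:=\lfloor m_0/L\rfloor$. By (2), we have $\alpha^2k^4=O(L^{-5})$ and $\beta^2m^4=O(L^{-3})$. Hence (5) holds, and $Q=\Omega(K/\ln^3(2K))$. □

The exponent $6/7$ can be read from (5). Up to logarithms, the two constraints are $k^4m\le\varepsilon^{-2}$ and $m^5/k\le\varepsilon^{-2}$. Multiplying the square of the first by the second gives $(km)^7\le\varepsilon^{-6}$.

## 5 Conclusion

We determined, up to logarithmic factors, how many exact comparisons are needed to minimize an unknown law-invariant convex risk measure under Assumption 2.1. The result measures what each axiom saves in the worst case. At fixed accuracy, law invariance reduces the dependence on the number of outcomes from at least linear to polylogarithmic. Adding scale invariance to it saves at most logarithmic factors.

Two questions remain open. The first is whether the same number of comparisons can be achieved in polynomial time. The second is how the rate changes when the client cannot reliably rank payoffs whose risks are very close.

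## A Proof of Lemma 3.3

Let $c:=\Phi u$. If some $c_i>2$, take $g^+$ to be row $i$ of $\Phi$ and take $g^-:=0$. These vectors are known, (a) holds, and $g^\top(u-u^*)=c_i-c_i^*>1$. Assume from now on that $c\le2$.

Following Lee et al. (2018), we take finite differences at a random nearby point. Let $c'$ be uniform on $c+[0,\varepsilon]^M$. Almost surely $\mu^+:=\nabla\psi(c')$ exists. Let $-\mu^-$ be a subgradient of $h$ at $c'$. By Lemma 3.1, each of $\mu^\pm$ is nonnegative with sum at most $1$.

Let $g^-:=\Phi^\top\mu^-$, which is known. Let $g^+$ be $\Phi^\top\mu^+$ rounded up to a randomly shifted grid of mesh $e^{-5\Lambda}$. Lemma 3.2 gives (a).

The probe finds $\psi(c')=\rho(Z^{c'})\in[-1,3]$ to within $\varepsilon$, by bisection against certain amounts. By Lemma 3.1, the optimal value of (1) is then at most $\psi(c')+h(c')+\varepsilon$. The subgradient inequality at $c'$ gives

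$$g^\top(u-u^*)\ge\psi(c')+h(c')-\mathrm{OPT}-2\varepsilon,$$

where one $\varepsilon$ accounts for $c'-c$ and the other for the grid. This proves (b).

For (c), let $\delta:=e^{-10\Lambda}$. The remainder $\psi(c'+v)-\psi(c')-v^\top\mu^+$ is convex and nonnegative in $v$. Its maximum on $\|v\|_1\le\delta$ is therefore at most the sum of its values at the vertices of that ball. This sum equals the sum of the $M$ coordinate second differences of $\psi$ with step $\delta$.

Along one coordinate, $\psi$ is a nondecreasing $1$-Lipschitz function $\phi$. The function $b(t):=\phi(t+\delta)-\phi(t)$ takes values in $[0,\delta]$, so

$$\frac1\varepsilon\int_0^\varepsilon\big(b(t)-b(t-\delta)\big)\,dt\le\frac{\delta^2}{\varepsilon}.$$

By Markov's inequality, the remainder is at most $e^\Lambda\delta^2$ on the whole ball, outside a negligible event. Two bisections to accuracy $\delta^2$ then determine any $v^\top\mu^+$ to within $3e^{-9\Lambda}\|v\|_1$.

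This gives the approximate measurements. It also locates each coordinate of $\Phi^\top\mu^+$ to within $e^{-8\Lambda}$. That determines $g_I^+$ exactly, unless the coordinate is within $2e^{-8\Lambda}$ of the grid, which is a negligible event. All arguments of $\psi$ used here are at most $3$, so the payoffs shown lie in $[-3,1]^M$. □

## B Proof of Proposition 3.4

We analyze the idealized run in which every requested rounding is delivered correctly and every measurement has its promised accuracy. Exact values are supplied whenever Lemma 3.3(c) does not apply. At the end we implement the roundings and check that the actual run differs only on a negligible event.

In the idealized run all vectors have polynomial size. The eigenvalues of $H$ and $H_\pi$ lie between $\sigma$ and a polynomial.

The parameters satisfy $w=\Gamma^2k/(16D^2\varepsilon^2)$ and $wR^2=\Lambda^3k/(16D)\le1$. The equality cases of (2) give

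$$wD\le\Lambda^{-12}k^5\quad\text{if }k<M,\qquad\qquad w\le\Lambda^{-32}m^3\quad\text{if }m<M.\tag{7}$$

If $k=M$, all coordinates are exact, and $q_t$, $E$ and $E'$ vanish. Every quantity that we bound using the first inequality is then zero. The second inequality is used only for coordinates with $\ell_I>m$, and there are none if $m=M$.

Write $e_t:=p_t-\lambda_tg_t$ for row $t$ of $E$, and let $z_t:=g_t^\top(u_t-u^*)$. The entries of $E$ and $E'$ are at most $k^{-2}$ in size. Summing over dyadic scales in Lemma 3.2 gives

$$\sum_{\ell_I>k}(k\ell_I)^{-2}=O(\Lambda k^{-3}).\tag{8}$$

We also note that some expert always survives. At the start of any round, $\Xi\le\Gamma$. Each halving of a weight adds at least $1/m$ to $\Delta$, so there have been at most $\Gamma m$ halvings. The entry $F_s$ stops changing once row $s$ is released, so $|B|\le\|F\|^2/\theta^2\le\Gamma k$.

Take the current $B$. For each $I$, take the smallest weight that it had at the start of a round while outside $S$, or $m$ if it was always in $S$. This defines an expert that has never been discarded, which we call the *correct expert* for that round.

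**Lemma B.1.** *Outside a negligible event, the following hold throughout the run.*

*(a) There are at most $2D$ rows, and $\sum_I\ell_I|v_I|=O(\Lambda)$ for each $v=q_t$ and $v=p_t$.*

*(b) The selected expert has $\lambda_tr_\pi(g_t)\le3R$. If $\lambda_t<1$, then experts holding at least half of the surviving score have $\lambda_tr_{\pi'}(g_t)\ge R/3$.*

*(c) Each row satisfies $(e_t^\top u_t)^2\le\Lambda\sum_{I\notin S}u_{t,I}^2/(k\ell_I)^2$, with $S$ taken at the start of round $t$.*

*(d) Any $k$ columns of $E$ form a matrix of operator norm $O(\sqrt D/k^2)$.*

*(e) Whenever $I\notin S$ is examined in step 6, $|(E_I')^\top F|\le\sqrt\Lambda\,\|F\|/k^2$.*

*Proof.* Part (a) follows from Chernoff's inequality and Lemma 3.3(a). Part (c) follows from Hoeffding's inequality.

For (b), chi-square concentration shows that each estimate is within a factor $2$ of $r_\pi(g_t)$, up to an additive error of $e^{-\Lambda}$. This error is much smaller than $R$. Except with probability $2^{-\Lambda}$, one of the experts drawn has $r_\pi(g_t)$ at most the median under the scores. Both claims follow, because $\lambda_t\hat r\le R$, with equality when $\lambda_t<1$.

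For (d), consider the first $2D$ rows, padded with zeros if necessary. For fixed unit vectors $f$ and $v$, the sum $f^\top Ev$ is a martingale whose increments are bounded by $|f_jv_I|/k^2$. Apply Azuma's inequality and take a union bound over $1/4$-nets for $f$ and for $k$-sparse $v$. These contain $e^{O(D+k\Lambda)}=e^{O(D)}$ pairs.

For (e), fix $I$ and consider the run in which the test involving $G_I'$ is omitted. That run makes no use of the uniform variables that generate $G_I'$. Conditional on all other randomness, $F$ is fixed at each time and the entries of $E_I'$ are independent and centered. Hoeffding's inequality gives (e) for this run. The two runs agree until $I$ is promoted, including at the examination that causes the promotion. □

In the next three lemmas we assume the conclusions of Lemma B.1.

**Lemma B.2.** *The following hold.*

*(a) $\|e_t\|_\pi\le R/12$ for every surviving expert.*

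*(b) $d_t^\top Hd_t\le1/m$ in every round, and $\sum_td_t^\top Hd_t=O(\Lambda^3)$.*

*(c) For $I\notin S$, we have $|u_I|\le1/\omega_I$ before step 4 and $|u_I|\le2/\omega_I$ after it.*

*(d) $\|F\|_\infty\le2\theta$, and $|E_I^\top F|\le3$ for every $I$.*

*(e) There are at most $3k$ promotions.*

*Proof.* For $v$ supported outside $S$, we have $\|v\|_\pi^2\le(\Gamma/k)\|v\|^2$. By (8), $\|e_t\|_\pi^2=O(\Lambda^5k^{-4})$. By (7), $R^2\ge\Lambda^{15}k^{-4}/16$. This proves (a).

It follows that $r_\pi(p_t)\le4R$ for the selected expert. Lemma B.1(a) gives $\|q_t\|=O(\Lambda/k)$, so $\|q_t\|_\pi^2=O(\Gamma\Lambda^2k^{-3})$. By (7), $\eta^2\|q_t\|_\pi^2\le1/T$. Appending a row only increases $H$, and the two parts of $\hat g_t$ are orthogonal. With $\|\cdot\|_\pi$ as in step 2, we obtain

$$d_t^\top Hd_t\le\eta^2\|\hat g_t\|_\pi^2\le1/T+16\chi_t\Lambda^3/D.$$

This proves (b). In particular $|d_{t,I}|\le1/\omega_I$, since $\omega_I\le m$. Part (c) follows by induction from step 5.

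Let $f_t:=w\Pi Gd_t$ be the increment of $F$. By (b), $\|f_t\|^2\le w/m\le\theta^2$. An entry of $F$ is frozen once it reaches $\theta$ in size, so $\|F\|_\infty\le2\theta$.

In step 6 we have $\|F\|^2\le w\Gamma$, so Lemma B.1(e) and (7) give $|(E_I')^\top F|\le1/2$. Since $G_I-G_I'=E_I-E_I'$, a coordinate that is not promoted has $|E_I^\top F|\le3/2$. The next step changes this quantity by at most $\sqrt{2D}\,k^{-2}\theta\le1$. After promotion it never changes, because $E_I^\top f_t=0$. This proves (d).

A promotion caused by a small weight follows a halving that added more than $\Gamma/(2k)$ to $\Delta$. There are at most $2k$ such promotions. Any other promotion freezes $|E_I^\top F|$ at a value above $1/2$. If there were $k$ of these, Lemma B.1(d) would give

$$k/4\le O(Dk^{-4})\,w\Gamma=O(k\Lambda^{-8}),$$

which is impossible. This proves (e). □

Let $\tau$ be the number of rounds executed before the first round with $z_t<\varepsilon$. If there is no such round, let $\tau$ be the total number of rounds executed.

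**Lemma B.3.** *With $\Xi$ evaluated at the end of round $\tau$,*

$$\eta\sum_{t\le\tau}\hat g_t^\top(u_t-u^*)\le O(\Lambda^3)-\frac\Xi4+\frac{\eta k}2\sum_{t\le\tau}\chi_t\lambda_tz_t.$$

*Proof.* Let $b$ and $b^*$ have entries $b_s:=p_s^\top(u-u_s)$ and $b_s^*:=p_s^\top(u^*-u_s)$, one for each row $s$. Since $\eta\hat g_t=-Hd_t$,

$$\eta\hat g_t^\top(u_t-u^*)=\sum_I\omega_Id_{t,I}(u_I^*-u_{t,I})+f_t^\top(b^*-b),\tag{9}$$

where $b$ is evaluated at $u_t$. We sum the two terms separately.

*The first term.* Fix $I$ and split the rounds into maximal stretches on which $\omega_I$ has a constant value $\nu$. Suppose that $u_I$ moves from $y$ to $y'$ during a stretch. Apart from $\frac12\sum_t\nu d_{t,I}^2$, the stretch contributes

$$\tfrac\nu2\big[(y-u_I^*)^2-(y'-u_I^*)^2\big].$$

While $I\notin S$, Lemma B.2(c) bounds this by $\frac\nu2(y^2-y'^2)+3|u_I^*|$. There are at most $\Lambda$ such stretches. For the stretch in $S$, we have $\nu=\sigma$ and $\sigma|y|\le1$, so its contribution is at most $\frac\sigma2y^2+|u_I^*|+\frac12(u_I^*)^2$.

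The coordinate starts at zero and its weight never increases, so the terms in $y^2$ and $y'^2$ telescope to a nonpositive sum. A halving from weight $\nu$ occurs only when $|y'|>1/\nu$, and it leaves a term of at most $-1/(4\nu)$. As $\|u^*\|_1\le\Lambda$, the first term of (9) sums to at most

$$O(\Lambda^2)-\Delta/4+\tfrac12\sum_{t,I}\omega_Id_{t,I}^2.\tag{10}$$

*The second term.* We claim that $\Pi b=\Pi F/w$ at all times. Step 4 preserves this identity. So does shrinking the range of $\Pi$ in step 6. A new row has $b_t=F_t=0$ and no rounding error on $S$, so $\Pi$ is extended by the identity on the new entry. This proves the claim.

Since $f_t$ is in the range of $\Pi$, it follows that $f_t^\top b=f_t^\top F/w$ just before step 4. The second term of (9) therefore sums to

$$F^\top b^*-\frac{\|F\|^2}{2w}+\sum_t\frac{\|f_t\|^2}{2w}.\tag{11}$$

Now $b_s^*=-\lambda_sz_s+e_s^\top u^*-e_s^\top u_s$, and $z_s\ge0$ for $s\le\tau$. By Lemma B.2(d),

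$$F^\top b^*\le2\theta\sum_{t\le\tau}\chi_t\lambda_tz_t+3\Lambda+\frac{\|F\|^2}{4w}+w\sum_s(e_s^\top u_s)^2.$$

Outside $S$ we have $|u_{s,I}|\le\Gamma/k$. Lemma B.1(c), (8) and (7) bound the last term by $O(wD\Lambda^2\Gamma^2k^{-5})=O(1)$.

Finally, the last sums in (10) and (11) add up to $\frac12\sum_td_t^\top Hd_t=O(\Lambda^3)$. Since $2\theta=\eta k/2$, the lemma follows. □

**Lemma B.4.** *The number of rounds with $\chi_t=1$ and $\lambda_t<1$ is $O(D/\Lambda)$.*

*Proof.* By Lemmas B.1(b) and B.2(a), each such round multiplies the total surviving score by at most $3/4$. There are $e^{O(\Gamma m\Lambda)}$ experts, and $\Gamma m\Lambda\le D/\Lambda$. It therefore suffices to show that the correct expert $\pi$ for the last round has its score halved $O(D/\Lambda)$ times.

We may ignore the at most $\Gamma k$ rows in $B^\pi$, which do not change $H_\pi$. Every other row $p$ adds $wpp^\top$ to $H_\pi$. The only other changes are promotions. Each promotion decreases $H_\pi$ by at most two positive semidefinite matrices of rank one, and adds one index to $S$. All eigenvalues stay in $[e^{-\Lambda},e^\Lambda]$. By eigenvalue interlacing, a promotion changes each of

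$$\ln\det H_\pi\qquad\text{and}\qquad V:=-\ln\det\big((H_\pi^{-1})_{SS}\big)$$

by $O(\Lambda)$.

*Rows with $w\|p\|_\pi^2>1$.* Each of these increases $\ln\det H_\pi$ by at least $\ln2$, and no row decreases it. Let $\bar\omega$ be the final weights used in $H_\pi$, which are no larger than the initial ones. By Hadamard's inequality, the number of these rows is

$$O(k\Lambda)+O\Big(\sum_I\ln\big(1+w\|G_I\|^2/\bar\omega_I\big)\Big).$$

There are $O(\Gamma m)$ coordinates with $\ell_I\le m$ or $\bar\omega_I<m$, and each contributes $O(\Lambda)$. By Lemma B.1(a), every row satisfies $\sum_{\ell_I>m}p_I^2=O(\Lambda^2/m^2)$. The other coordinates thus contribute $O(wD\Lambda^2/m^3)$ in total. By (7), the whole expression is $O(D/\Lambda)$.

*Rows with $w\|p\|_\pi^2\le1$.* Let $A$ be the principal submatrix of $H_\pi$ outside $S$, and let $\tilde p$ be the restriction of $p$ to those coordinates. The Schur complement formulas give

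$$V=\ln\det H_\pi-\ln\det A,\qquad\tilde p^\top A^{-1}\tilde p=\|p-P_\pi p\|_\pi^2.$$

Adding any row therefore increases $V$ by

$$\ln\Big(1+\frac{w\,r_\pi(p)^2}{1+w\|p-P_\pi p\|_\pi^2}\Big)\ge0.$$

If $w\|p\|_\pi^2\le1$ and the score is halved, this increase is at least $\ln(1+wR^2/32)=\Omega(\Lambda^3k/D)$. On the other hand, $|V|\le\Lambda|S|=O(\Lambda^2k)$, and promotions change $V$ by $O(\Lambda k)$ in total. Hence there are $O(D/\Lambda)$ such halvings. □

*Proof of Proposition 3.4.* Condition on everything up to the end of step 1 in round $t$. The vector $\mathbb Eq_t-\lambda_tg_t$ is supported on $S$, so it is fixed by $P_\pi$. Also $\mathbb E[k\chi_tp_t]=\lambda_tg_t$. Thus $\mathbb E\hat g_t=\lambda_tg_t$. Whether $t\le\tau$ is also determined at this point, so

$$X:=\sum_{t\le\tau}\Big(\eta\hat g_t^\top(u_t-u^*)-\frac{\eta k}2\chi_t\lambda_tz_t-\frac\eta2\lambda_tz_t\Big)$$

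has mean zero. Let

$$J:=\frac\Xi4+\frac\eta2\sum_{t\le\tau}\lambda_tz_t\ge0.$$

On the event $\mathcal G$ of Lemma B.1, Lemma B.3 gives $X+J\le O(\Lambda^3)$. Since $X$ has polynomial size and the complement of $\mathcal G$ is negligible, $\mathbb E[J\mathbf 1_{\mathcal G}]=O(\Lambda^3)$. By Markov's inequality, $J\ge\Gamma/4$ has probability $O(1/\Lambda)$.

Suppose that no round has $z_t<\varepsilon$. There are three cases.

- The run stops in step 5. Then $J\ge\Xi/4>\Gamma/4$.
- It lasts $T$ rounds, and at least half have $\lambda_t=1$. Then $J\ge\eta T\varepsilon/4=\Gamma/4$.
- At least $T/2$ rounds have $\lambda_t<1$. The coin $\chi_t$ is drawn after $\lambda_t$. By Chernoff's inequality, at least $D/4$ of these rounds have $\chi_t=1$, outside a negligible event. On $\mathcal G$ this contradicts Lemma B.4.

The probability of failure is therefore $O(1/\Lambda)$.

It remains to obtain the roundings and count the questions. We use a form of precision sampling (Andoni et al. 2011). A $\kappa$-rounding of $\lambda g$ can be nonzero at $I\notin S$ only if

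$$\zeta_I:=\kappa\lambda\ell_I(g_I^++g_I^-)/U_I>1.$$

Outside a negligible event, all the $U_I$ are at least $e^{-\Lambda}$. One measurement then gives any sum of the $\zeta_I$ to within $1/4$.

Arrange the coordinates in a balanced binary tree. Starting at the root, open a node when its measured sum is at least $3/4$, and measure $g_I$ exactly at each opened leaf. This finds every nonzero entry. Each opened node has true sum at least $1/2$, so at most $2\sum_I\min\{1,\zeta_I\}$ nodes are opened at each depth.

For $y\ge0$ we have $\mathbb E\min\{1,y/U_I\}\le e^{-\Lambda}+\Lambda y$. By Lemma 3.3(a), the expected number of opened nodes at each depth is $O(\kappa\Lambda^2)$. A rounding therefore costs $O(\kappa\Lambda^3)$ measurements in expectation. The directions in step 1 also satisfy the size bound of Lemma 3.3(c), outside a negligible event. Thus the actual and idealized runs agree outside a negligible event, and the probability of failure is below $0.005$ for large $C_0$.

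Step 1 costs $O(\Lambda^2)$ measurements. On $\mathcal G$, reading the exact coordinates costs $O(\Lambda k)$ per row, and all promotions together cost at most $6kD$. Negligible events contribute at most a constant to the expected cost, since a run makes only polynomially many measurements. The expected total is $O(T\Lambda^3)$ measurements, and each takes $O(\Lambda)$ questions. □
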